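# Sharp log-concavity results on the hyperparameters of Gaussian process methods for supervised and unsupervised learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-concavity of the likelihood makes the hyperparameters of a Gaussian process model easy to optimize and to integrate out. Paninski stated that in regression and classification the likelihood is jointly log-concave in suitable mean, covariance and noise parameters, and he left the covariance parameters of unsupervised models untreated. We show that the joint statement is false and determine the correction it requires. If the observation model is log-concave, with posterior mean curvature at most $W$, then the log-likelihood plus $\frac14\int_0^2\log\det(I+\tau^{-1}CW)\,d\tau$ is jointly concave in the prior mean and covariance $C$. This holds in infinite dimensions, and covers regression, classification, density estimation and point process intensity estimation. The correction is optimal: another sum over eigenvalues works for all such models if and only if its summand differs from ours by a concave function. We also obtain predictive densities that remain log-concave when the hyperparameters are integrated out.

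## Introduction

The hyperparameters of a Gaussian process prior are usually chosen through the marginal likelihood [1]. Paninski [2] used Prékopa's theorem to show that, for log-concave observation models, the predictive density is log-concave and the likelihood is log-concave in the prior mean. His Proposition 2 also asserts joint log-concavity in the covariance and noise parameters in the supervised cases.

This last assertion fails, and we will see that reparameterization alone cannot repair it. We therefore ask how much concavity a hyperprior must supply for the posterior over the hyperparameters to be log-concave. Prékopa's theorem gives an answer that grows linearly with the number of latent variables. That answer is unavailable in the unsupervised cases, where this number is infinite. Here we give a dimension-free answer and prove that it cannot be improved.

## Log-concavity background

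A nonnegative function is log-concave (l.c.) if its logarithm is concave. We will use the following result.

**Theorem (Prékopa [3]).** *If $f(x,y)$ is l.c. on a finite-dimensional space, then $\int f(x,y)\,dy$ is l.c. in $x$.*

For a convex function $V$, write
$$
L(\mu,C)=\mathbb E\,e^{-V(G)},\qquad G\sim\mathcal N(\mu,C),\qquad \ell=\log L .
$$
On $\mathbb R^n$ the function $(g-\mu)^TC^{-1}(g-\mu)$ is jointly convex in $(g,\mu,C)$. Prékopa's theorem therefore shows that
$$
\ell(\mu,C)+\tfrac12\log\det C\quad\text{is concave.}\tag{1}
$$
This is the strongest earlier statement we know on joint concavity of the exact likelihood for general l.c. observations. For Gaussian noise of precision $W$, the closed form of the likelihood shows that $\frac12\log\det(I+CW)$ suffices. This decomposition is familiar in multiple kernel learning, where non-Gaussian observations are handled through variational approximations [4, 5].

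Dimension-free results are known under symmetry. The (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [6] implies that the Gaussian measure of a symmetric convex set is l.c. along geometric means of covariances; see [7] for its history and variants. Milman, Nakamura and Tsuji [8] and Ammari [9] extend it to several sets with vanishing Gaussian barycenters, and [9] also treats the maximum over all translations. For general data and a given prior mean, the posterior is neither symmetric nor centered, so these results do not apply.

Our proof uses the $L^2$ method of [6], with two changes. We use a vector field that is not a gradient and optimize its antisymmetric part. We also use the Cramér–Rao inequality in place of the Poincaré inequality.

## Gaussian process methods background

We work in either of two settings.

- **(S1)** $E=H$ is a separable real Hilbert space, and $G$ is Gaussian in $H$.
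- **(S2)** $H=L^2(\rho)$ and $E=L^\infty(\rho)$, where $\rho$ is a finite Borel measure on a compact metric space $T$, and $G$ is a Gaussian process with continuous paths.

The covariance $C$ is an operator on $H$, and inequalities between operators refer to quadratic forms. Given $G=g$, the data $D$ have likelihood $e^{-V(g)}$.

We call $V:E\to\mathbb R$ *regular* if it is convex and twice Fréchet differentiable, with second derivative $\langle Q(g)h,h\rangle_H$ in direction $h$. Here $Q(g)$ must be a bounded self-adjoint operator on $H$, norm-continuous in $g\in E$, with $\|Q(g)\|\le Ke^{K\|g\|_E}$ for some constant $K$. Our main assumption will be
$$
\mathbb E[\,Q(G)\mid D\,]\le W,\tag{2}
$$
where $W\ge0$ is a fixed bounded operator. It holds for every prior if $Q(g)\le W$ for all $g$.

In the two unsupervised applications, $T\subset\mathbb R^d$ has positive volume $|T|$, the data are distinct points $t_1,\dots,t_N$, and $\rho=dt+\sum_i\delta_{t_i}$.

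**Density estimation.** The data are drawn from $p_g=e^g/\int e^g\,dt$ [10], a model left open in [2]. Here
$$
V(g)=N\log\int e^g\,dt-\sum_i g(t_i),\qquad \langle Q(g)h,h\rangle=N\operatorname{Var}_{p_g}(h).
$$
So (2) holds with $\langle Wh,h\rangle=N\int h^2w\,dt$ whenever the bounded function $w$ dominates the predictive density. Alternatively, use (S1) with a Sobolev space in which $\|h\|_\infty^2\le\kappa\|h\|_H^2$. Then $W=N\kappa I$ works for all data and all priors on that space.

**Point process intensity estimation.** For a Poisson process with intensity $f(g)$,
$$
V(g)=\int f(g)\,dt-\sum_i\log f(g(t_i)).
$$
For $f(x)=\log(1+e^x)$ we may always take $\langle Wh,h\rangle=\frac14\int h^2dt+\sum_i h(t_i)^2$. For $f=\exp$ [11] we may take $\langle Wh,h\rangle=\int h^2w\,dt$, where $w$ dominates the posterior mean intensity.

In both applications, one constant $w$ serves any set of priors on which $|\mu(t)|$ and $C(t,t)$ are uniformly bounded. Indeed, the posterior mean in question is a ratio whose denominator is at least $e^{-\mathbb EV(G)}$. Its numerator is at most a constant times an exponential moment of a linear functional of $G$. For densities this uses $\int e^g\ge|T|\exp(|T|^{-1}\int g)$.

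**Regression.** Take $H=\mathbb R^N$, the values at the inputs. If the noise has density $e^{-R}$, with $R$ of class $C^2$ and $0\le\nabla^2R\le W$, then $V(g)=R(y-g)$ satisfies (2) for all data. The noise may be dependent.

**Classification.** Again $H=\mathbb R^N$. For all data, $W=I/4$ works for the logistic link and $W=I$ for the probit link.

## Results

We first explain why a correction is needed. Proposition 2 of [2] includes the model $y=Z/\theta+\sigma n$, with $Z,n$ independent standard Gaussians, and asserts log-concavity in $(\theta,\sigma^{-1})$. For $y=1$, however, the maximizers of the likelihood form the nonconvex curve $\theta^{-2}+(\sigma^{-1})^{-2}=1$. In classification, the likelihood
$$
\mathbb P\big((Z+1)/\theta+n>0\big)=\Phi\big((1+\theta^2)^{-1/2}\big)
$$
decreases to $1/2$ as $\theta\to\infty$, so it is not l.c. either. The argument in [2] needs the parameters and latent variables compatible with the data to form a jointly convex set, and in general they do not.

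A change of parameters does not help, since the likelihood can be multimodal [1, §5.4]. For example, observe $y=(0,5)$ with independent centered Gaussian coordinates of variances $1+100c$ and $1+c$. Up to a constant, $\ell(0)=-12.5$, $\ell'(0)=-38$ and $\ell(10)>-6$.

To state the correction, define
$$
\psi(c)=\frac14\int_0^2\log\Big(1+\frac c\tau\Big)d\tau
=\frac{(c+2)\log(c+2)-c\log c-2\log2}{4}.
$$
This function is increasing, with $\psi(0)=0$ and $\psi''(c)=-1/(2c(c+2))$. (It is half the entropy of a bosonic thermal state of mean occupation $c/2$ [12].) Put
$$
\Psi_W(C)=\sum_j\psi\big(\lambda_j(W^{1/2}CW^{1/2})\big)=\frac14\int_0^2\log\det(I+\tau^{-1}CW)\,d\tau,
$$
where $\lambda_j$ denotes the $j$-th largest eigenvalue.

A prior $(\mu,C)$ is *admissible* if $\sum_j\psi(\lambda_j(C))<\infty$. This holds, for instance, if $\lambda_j(C)=O(j^{-\beta})$ for some $\beta>1$. Admissible priors have $\Psi_W(C)<\infty$. They form a convex set, by Weyl's inequalities and the subadditivity of $\psi$.

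A family of admissible priors $(\mu_\theta,C_\theta)$, indexed by a finite-dimensional convex set, is *concave* if $\mu_\theta$ is affine in $\theta$ and $\langle C_\theta h,h\rangle$ is concave in $\theta$ for each $h$.

**Proposition 1 (Likelihood).** *Let $V$ be regular, and let $\mathcal K$ be a convex set of admissible priors, each satisfying (2). Then*
$$
\ell(\mu,C)+\Psi_W(C)
$$
*is jointly concave on $\mathcal K$, and nondecreasing in $C$ for fixed $\mu$. Consequently, for every concave family in $\mathcal K$, the function $L(\mu_\theta,C_\theta)\,e^{\Psi_W(C_\theta)}$ is l.c. in $\theta$.*

Thus every hyperprior of the form $e^{\Psi_W(C_\theta)}\pi_0(\theta)$, with $\pi_0$ l.c., gives a l.c. posterior over $\theta$ in all four applications.

Concave families include the mixtures $\sum_k\theta_kC_k$. In the supervised cases these allow a separate Gaussian noise variance to be added at each input. They also include the stationary kernels with spectral densities
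$$
\Big(\sum_k\theta_k^{-1/\alpha}h_k(\omega)\Big)^{-\alpha},\qquad \theta_k>0,\quad h_k\ge0,\quad\alpha>0,
$$
because power means of negative order are concave. Taking $h_1=1$ and $h_2=|\omega|^2$ gives the Ornstein–Uhlenbeck and Matérn kernels, with amplitude and length scale both free. Taking $\alpha=2$ gives the spectral families of [2] with nonnegative $h_k$, in new coordinates.

In finite dimensions Proposition 1 strengthens (1), since formula (7) below shows that $\frac12\log\det C-\Psi_W(C)$ is concave. This also recovers (1) for nonsmooth likelihoods, by convolving them with a narrow Gaussian.

The gain can be large. Consider a stationary kernel on a torus, with ordered Fourier coefficients $\hat C_j=O(j^{-\beta})$, $\beta>1$. Let $\langle Wh,h\rangle=\int h^2d\nu$, where $\nu$ has total mass $m$. The nonzero eigenvalues $\lambda_j$ of $W^{1/2}CW^{1/2}$ are those of a Gram matrix with diagonal entries $m\hat C_j$. Jensen's inequality gives
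$$
\Psi_W(C)\le\sum_j\psi(m\hat C_j)=O(m^{1/\beta}).
$$
Likewise the curvature of $c\mapsto\Psi_W(cC)$ at $c=1$ has size $\frac12\sum_j\lambda_j/(2+\lambda_j)=O(m^{1/\beta})$. In classification with the periodic Ornstein–Uhlenbeck kernel this is $O(\sqrt N)$ for every design, whereas (1) requires curvature $N/2$.

Our second result extends the log-concavity of the predictive density, proved in [2] for fixed hyperparameters, to unknown hyperparameters. Let $\Gamma:H\to\mathbb R^M$ be bounded and linear, and let $C^\Gamma$ be the prior covariance of $G$ given $\Gamma G$.

**Proposition 2 (Predictive density).** *Let $V$ be regular with $Q(g)\le W$ for all $g$. Give a concave family the hyperprior $\pi_0(\theta)e^{P(C_\theta)}$, with $\pi_0$ l.c., and assume that the posterior is proper. In each of the following cases, $p(\theta,y_*\mid D)$ is jointly l.c., and so $p(y_*\mid D)$ is l.c.*

*(a) $y_*=\Gamma G+n_*$ and $P=\Psi_{W+\Gamma^*W_*\Gamma}$, where the independent noise $n_*$ has density $e^{-R}$ with $R\in C^2$ and $0\le\nabla^2R\le W_*$.*

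*(b) $y_*=\Gamma G$, each $\Gamma C_\theta\Gamma^*$ is nonsingular, and $P(C)=\frac12\log\det(\Gamma C\Gamma^*)+\Psi_W(C^\Gamma)$.*

Finally, the correction, the concave parameterization and the Gaussian assumption are all needed. We normalize $W=I$, which a change of coordinates achieves for any positive definite matrix $W$.

**Proposition 3 (Optimality).**

*(a) Let $\varphi:(0,\infty)\to\mathbb R$. The function $\ell(\mu,C)+\operatorname{tr}\varphi(C)$ is concave for every $n$ and every smooth $V$ on $\mathbb R^n$ with $0\le\nabla^2V\le I$ if and only if $\varphi-\psi$ is concave. More generally, $\varphi-\psi$ is concave whenever some real-valued corrections $P_n(C)$ work for all these $V$ and $P_n(cI)/n\to\varphi(c)$ for each $c$.*

*(b) If one function $P(\theta)$ makes $\ell(\mu_\theta,C_\theta)+P(\theta)$ concave for all linear $V$, then $\langle C_\theta h,h\rangle$ is concave in $\theta$ for each $h$.*

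*(c) Let $y=\sigma Z+n$, with $Z$ standard Laplace and $n$ independent standard logistic. There is no continuous bijection $\sigma(\theta)$ from an interval onto $[\frac12,2]$, together with a function $P(\theta)$, such that $\log p(y\mid\sigma(\theta))+P(\theta)$ is concave for all $y$.*

Since $\psi''$ is unbounded near zero, part (a) shows that no multiple of the Gaussian-noise correction $\log\det(I+CW)$ suffices in general.

## Proofs

We begin with a variance inequality. Let $V$ be regular on $\mathbb R^n$, let $U(x)=|x|^2/2+V(x)$, and let $\mathbb E_\pi$ denote expectation under $\pi\propto e^{-U}$. Assume $\mathbb E_\pi\nabla^2V\le W$.

For a vector field $\xi$, write $\nabla^*\xi=\xi\cdot\nabla U-\operatorname{div}\xi$, and let $D\xi$ be the Jacobian matrix. Since $V$ has an affine minorant, $\pi$ has Gaussian tails. All integrands below grow at most exponentially, so we may integrate by parts:
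$$
\mathbb E_\pi[f\,\nabla^*\xi]=\mathbb E_\pi[\nabla f\cdot\xi].
$$
Apply this with $f=\nabla^*\xi$, and then with $f=1$ and the field $(D\xi)\xi$. The result is the standard Bochner identity
$$
\mathbb E_\pi(\nabla^*\xi)^2=\mathbb E_\pi\operatorname{tr}\big((D\xi)^2\big)+\mathbb E_\pi[\xi\cdot\nabla^2U\,\xi].\tag{3}
$$
For a constant field $z$, expanding $\mathbb E_\pi(f-\nabla^*z)^2\ge0$ gives the Cramér–Rao inequality in the form
$$
\mathbb E_\pi f^2\ge2z\cdot\mathbb E_\pi\nabla f-z\cdot(I+W)z.\tag{4}
$$

**Lemma.** *Let $B$ be any $n\times n$ matrix and $b\in\mathbb R^n$. Put $A=B+B^T$ and $q(x)=\frac12x\cdot Ax+b\cdot x$. Then*
$$
\operatorname{Var}_\pi q-\mathbb E_\pi|\nabla q|^2+\tfrac12\operatorname{tr}A^2\le2\operatorname{tr}\big(B^TW(2I+W)^{-1}B\big).\tag{5}
$$

*Proof.* We may assume that $V$ is smooth. Indeed, mollification preserves convexity and the growth bounds, and all the expectations converge. So we can prove (5) for fine mollifications with $W+\delta I$ in place of $W$, and then pass to the limit.

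The functions $\nabla^*\nabla u$, $u\in C_c^\infty$, are dense among the mean-zero functions in $L^2(\pi)$. We recall the argument (cf. [6]). If $f\in L^2(\pi)$ is orthogonal to all of them, elliptic regularity shows that $f$ is smooth and $\nabla^*\nabla f=0$. Hence $\mathbb E_\pi|\nabla(\chi f)|^2=\mathbb E_\pi[f^2|\nabla\chi|^2]$ for $\chi\in C_c^\infty$. Taking cutoffs equal to one on growing balls, with gradients tending uniformly to zero, shows that $f$ is constant.

Fix $\eta>0$. Since $q-\mathbb E_\pi q-\nabla^*(Bx)$ has mean zero, there is $u\in C_c^\infty$ such that the field
$$
\xi=Bx+\nabla u
$$
satisfies $\mathbb E_\pi(q-\mathbb E_\pi q-\nabla^*\xi)^2\le\eta$. Put $h=\nabla q-\xi=B^Tx+b-\nabla u$. Expanding the square, and using (3) with $\nabla^2U\ge I$, gives
$$
\operatorname{Var}_\pi q-\mathbb E_\pi|\nabla q|^2\le\eta-\mathbb E_\pi|h|^2-\mathbb E_\pi\operatorname{tr}\big((D\xi)^2\big).
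$$

Let $S=\nabla^2u$, so that $D\xi=B+S$ and $Dh=B^T-S$. Write $\|\cdot\|_F$ for the Frobenius norm. Since $S$ is symmetric and $\frac12\operatorname{tr}A^2=\operatorname{tr}B^2+\|B\|_F^2$,
$$
\begin{aligned}
\operatorname{tr}\big((D\xi)^2\big)&=\|B^T+S\|_F^2+\operatorname{tr}B^2-\|B\|_F^2\\
&=\|2B^T-Dh\|_F^2+\tfrac12\operatorname{tr}A^2-2\|B\|_F^2 .
\end{aligned}
$$
If $a_j$ is the $j$-th column of $B$, the left side of (5) is therefore at most
$$
\eta+\sum_j\Big(2|a_j|^2-\mathbb E_\pi h_j^2-\mathbb E_\pi|2a_j-\nabla h_j|^2\Big).
$$

Now add (4), applied to $f=h_j$, to the elementary bound
$$
\mathbb E_\pi|2a_j-\nabla h_j|^2\ge2z\cdot(2a_j-\mathbb E_\pi\nabla h_j)-|z|^2.
$$
The terms in $\mathbb E_\pi\nabla h_j$ cancel. With $z=2(2I+W)^{-1}a_j$ we get
$$
\mathbb E_\pi h_j^2+\mathbb E_\pi|2a_j-\nabla h_j|^2\ge4z\cdot a_j-z\cdot(2I+W)z=4a_j\cdot(2I+W)^{-1}a_j .
$$
The $j$-th summand is thus at most $2a_j\cdot W(2I+W)^{-1}a_j$. Sum over $j$ and let $\eta\to0$. $\square$

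**Likelihood.** Let $(\mu_s,C_s)$, $0\le s\le1$, be a line segment in $\mathcal K$. We show that $\ell+\Psi_W$ is concave along it, and nondecreasing if $\mu_0=\mu_1$ and $C_0\le C_1$. The assertion about concave families follows by combining these two properties.

*Step 1: finite dimensions.* Suppose that $H=\mathbb R^n$ and that $W,C_0,C_1$ are positive definite. Fix $s$. An affine change of coordinates preserves (2) and the eigenvalues of $CW$, when $W$ is transformed as a quadratic form. We may therefore assume
$$
\mu_s=0,\qquad C_s=I,\qquad W=\operatorname{diag}(\lambda_1,\dots,\lambda_n).
$$
The posterior is then the measure $\pi$ above.

Let $b=\mu_1-\mu_0$ and $A=C_1-C_0$, and define $q$ as in the Lemma. The first two derivatives in $s$ of the log prior density are $q-\frac12\operatorname{tr}A$ and $-|\nabla q|^2+\frac12\operatorname{tr}A^2$. Hence
$$
\ell'=\mathbb E_\pi q-\tfrac12\operatorname{tr}A,\qquad
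\ell''=\operatorname{Var}_\pi q-\mathbb E_\pi|\nabla q|^2+\tfrac12\operatorname{tr}A^2 .
$$
Put $\gamma_i=\lambda_i/(2+\lambda_i)$ and choose $B_{ij}=A_{ij}\gamma_j/(\gamma_i+\gamma_j)$. Then $B+B^T=A$. The Lemma gives, after symmetrizing in $i$ and $j$,
$$
\ell''\le2\sum_{i,j}\gamma_iB_{ij}^2=\sum_{i,j}A_{ij}^2\frac{\gamma_i\gamma_j}{\gamma_i+\gamma_j}
=\frac12\sum_{i,j}A_{ij}^2\frac{\lambda_i\lambda_j}{\lambda_i\lambda_j+\lambda_i+\lambda_j}.\tag{6}
$$
On the other hand, differentiating the log-determinants gives
$$
\Psi_W'=\frac14\sum_iA_{ii}\int_0^2\frac{\lambda_i\,d\tau}{\tau+\lambda_i},\qquad
\Psi_W''=-\frac14\sum_{i,j}A_{ij}^2\int_0^2\frac{\lambda_i\lambda_j\,d\tau}{(\tau+\lambda_i)(\tau+\lambda_j)}.\tag{7}
$$
For distinct $x,y>0$,
$$
\int_0^2\frac{d\tau}{(\tau+x)(\tau+y)}=\frac2{y-x}\operatorname{artanh}\frac{y-x}{xy+x+y}\ge\frac2{xy+x+y},
$$
and the two outer expressions are equal when $x=y$. So (6) and (7) give $\ell''+\Psi_W''\le0$.

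For monotonicity, let $b=0$ and $A\ge0$. Applying (4) with $f=v\cdot x$ and $z=(I+W)^{-1}v$ shows that $\mathbb E_\pi xx^T\ge(I+W)^{-1}$. Therefore
$$
\ell'\ge-\frac12\sum_iA_{ii}\frac{\lambda_i}{1+\lambda_i}.
$$
Jensen's inequality gives $\int_0^2(\tau+\lambda_i)^{-1}d\tau\ge2/(1+\lambda_i)$, so $\ell'+\Psi_W'\ge0$.

*Step 2: the general case.* Realize the priors on one probability space as
$$
G_s=\mu_s+\sqrt{1-s}\,Z_0+\sqrt s\,Z_1,
$$
with $Z_0,Z_1$ independent centered Gaussians of covariances $C_0,C_1$.

We choose finite-rank orthogonal projections $\Pi_k$ on $H$ as follows. In (S1), project onto the first $k$ vectors of an orthonormal basis. In (S2), average with respect to $\rho$ over the cells of a finite Borel partition of mesh at most $1/k$. In both cases $\Pi_k$ is a contraction on $E$ and tends strongly to the identity on $H$. Also $\sup_s\|\Pi_kG_s-G_s\|_E\to0$ almost surely.

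Let $H_k$ be the range of $\Pi_k$, and let $\zeta_k$ be an independent standard Gaussian in $H_k$. Choose $0<\varepsilon_k\le1/(k\dim H_k)$ so small that $\mathbb E\exp(k\varepsilon_k\|\zeta_k\|_E)\le2$. Set
$$
G_s^k=\Pi_kG_s+\varepsilon_k\zeta_k,\qquad C_s^k=\Pi_kC_s\Pi_k+\varepsilon_k^2\Pi_k .
$$
These priors form a line segment, with covariances $C_s^k$ positive definite on $H_k$.

By the Borel–Cantelli lemma, $\sup_s\|G_s^k-G_s\|_E\to0$ almost surely. By Fernique's theorem [13], the norm of a Gaussian vector in a separable Banach space has all exponential moments. Hence each exponential moment of $\sup_s\|G_s^k\|_E$ is bounded in $k$.

The maps $e^{-V}$ and $Qe^{-V}$ are continuous on $E$ and grow at most exponentially, and $\{G_s:0\le s\le1\}$ is almost surely compact in $E$. By uniform integrability,
$$
\mathbb E\,e^{-V(G_s^k)}\to\mathbb E\,e^{-V(G_s)},\qquad
\mathbb E\big[Q(G_s^k)e^{-V(G_s^k)}\big]\to\mathbb E\big[Q(G_s)e^{-V(G_s)}\big],
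$$
uniformly in $s$, the second in operator norm. The first limit is continuous and positive on $[0,1]$.

Fix $\delta\in(0,1)$ and put $W_\delta=W+\delta I$. For large $k$, it follows that the restriction of $V$ to $H_k$ satisfies (2) with $\Pi_kW_\delta\Pi_k$, for every prior $G_s^k$. By Step 1,
$$
s\mapsto\log\mathbb E\,e^{-V(G_s^k)}+\Psi_{W_\delta}(C_s^k)
$$
is concave, and it is nondecreasing in the ordered case.

Since $C_s$ is compact, $C_s^k\to C_s$ in norm. Thus the $j$-th eigenvalue of $W_\delta^{1/2}C_s^kW_\delta^{1/2}$ tends to that of $W^{1/2}C_sW^{1/2}$ as $k\to\infty$ and then $\delta\to0$. It is always at most $(\|W\|+1)(\lambda_j(C_s)+j^{-2})$. The values of $\psi$ at these bounds are summable, by admissibility and subadditivity. So the corrections converge to $\Psi_W(C_s)$ by dominated convergence. Concavity and monotonicity pass to pointwise limits, which completes the proof. $\square$

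**Predictive density.** For (a), work on $H\oplus\mathbb R^M$. In (S2) this amounts to adding $M$ isolated points of unit mass to $T$. Take the Gaussian vector $(G,\,y_*-\Gamma G)$ and the potential $V(g)+R(z)$, whose Hessian is at most $W\oplus W_*$. The resulting likelihood is $p(D,y_*\mid\theta)$.

The mean of this vector is affine in $(\theta,y_*)$. Its covariance is $JC_\theta J^*$, where $Jg=(g,-\Gamma g)$, so we have a concave family indexed by $(\theta,y_*)$. Comparing nonzero eigenvalues shows that
$$
\Psi_{W\oplus W_*}(JCJ^*)=\Psi_{W+\Gamma^*W_*\Gamma}(C).
$$
By Proposition 1, $p(D,y_*\mid\theta)\,e^{P(C_\theta)}$ is jointly l.c. Multiply by $\pi_0$ and apply Prékopa's theorem.

For (b), use this joint log-concavity with $n_*\sim\mathcal N(0,\varepsilon I)$, and let $\varepsilon\to0$. The noiseless $p(D,y_*\mid\theta)$ is a Gaussian density in $y_*$ times $\mathbb E[e^{-V(G)}\mid\Gamma G=y_*]$. The second factor is continuous and grows at most exponentially. The product is therefore bounded and continuous, and it is the pointwise limit of its noisy versions.

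To find the limit of the corrections, put $C^{(r)}=C-C\Gamma^*(\Gamma C\Gamma^*+rI)^{-1}\Gamma C$. The Woodbury identity gives
$$
\det\!\big(I+\tau^{-1}C(W+\varepsilon^{-1}\Gamma^*\Gamma)\big)
=(\tau\varepsilon)^{-M}\det(\Gamma C\Gamma^*+\tau\varepsilon I)\,\det\!\big(I+\tau^{-1}C^{(\tau\varepsilon)}W\big).
$$
Take logarithms and integrate in $\tau$. The first factor contributes a constant independent of $\theta$, which we drop. Since $0\le C^{(r)}\le C$ and $C^{(r)}\to C^\Gamma$ in trace norm as $r\to0$, the remainder tends to $P(C)$ by dominated convergence. We conclude as in (a). $\square$

**Optimality.** In (a), sufficiency follows from Proposition 1, because the trace of a concave function of a symmetric matrix is concave. For necessity we treat general corrections $P_n$.

Fix $a>0$. Let $v(r)=r^2/2$ for $0\le r\le a$, and $v(r)=ar-a^2/2$ for $r\ge a$. The function $V_n(x)=n\,v(|x|/\sqrt n)$ is convex with $1$-Lipschitz gradient. It is a uniform limit of its mollifications, whose Hessians lie between $0$ and $I$. So its log-likelihood $\ell_n$ makes $\ell_n(0,cI)+P_n(cI)$ concave in $c$.

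Polar coordinates and Laplace's method give
$$
\frac{\ell_n(0,cI)}n\to f_a(c):=\frac12-\frac12\log c+\max_{r>0}\Big(\log r-\frac{r^2}{2c}-v(r)\Big).
$$
Hence $f_a+\varphi$ is concave for every $a$.

If $a^2<c/(1+c)$, the maximizer $r$ exceeds $a$ and solves $1/r-r/c=a$. Differentiating,
$$
\frac{dr}{dc}=\frac{r^3}{c(c+r^2)},\qquad f_a'(c)=\frac{r^2-c}{2c^2},\qquad f_a''(c)=\frac{c-r^2}{2c^2(c+r^2)} .
$$
As $a^2$ increases to $c/(1+c)$, we have $r^2\to c/(1+c)$, and so
$$
f_a''(c)\to\frac1{2c(c+2)}=-\psi''(c).
$$
Given $\varepsilon>0$ and $c_0>0$, we can therefore choose $a$ so that $f_a+\psi+\varepsilon c^2/2$ is convex near $c_0$. Subtracting it from $f_a+\varphi$ shows that $\varphi-\psi-\varepsilon c^2/2$ is concave near $c_0$. As $c_0$ was arbitrary, this function is concave on $(0,\infty)$. Now let $\varepsilon\to0$.

For (b), take $V(g)=-t\langle h,g\rangle$. Then $\ell=t\langle h,\mu_\theta\rangle+\frac12t^2\langle C_\theta h,h\rangle$. Divide $\ell+P$ by $t^2$ and let $t\to\infty$.

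For (c), the logistic density lies between $\frac14e^{-|x|}$ and $e^{-|x|}$. So $p(y\mid\sigma)$ is within constant factors of $\int e^{-|x|/\sigma-|y-x|}dx$, and
$$
y^{-1}\log p(y\mid\sigma)\to-\min(1,1/\sigma)\qquad(y\to\infty).
$$
If $\sigma(\theta)$ and $P$ existed, this limit would be concave in $\theta$. But it is nonconstant and attains its minimum at the interior point where $\sigma(\theta)=1$, which is impossible. $\square$

## Discussion

The likelihood of a Gaussian process model need not be l.c. in its covariance parameters, but its failure to be so is controlled by $\Psi_W$. This function depends on the observation model only through a curvature bound, and it is finite in the unsupervised problems as well as the supervised ones. Including it in the log hyperprior makes the maximum *a posteriori* problem concave. Since $\Psi_W\ge0$, any maximizer $\hat\theta$ of $\ell+\Psi_W$ also has log-likelihood within $\Psi_W(C_{\hat\theta})$ of the global optimum over the family.

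Some limits should be noted. Optimality refers to the class of all models with a given curvature bound, and a particular model may need less. For the exponential intensity, $W$ depends on the range of hyperparameters allowed. The hyperprior in Proposition 2 depends on the functionals being predicted. Finally, we have not treated the two nonsmooth infinite-dimensional models of [2], namely the half-rectified intensity and the process conditioned to be a density. Finding the sharp correction for such models remains open.
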